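# A Short Proof of Murty's Theorem on Enumerating the Extreme Points of Class 2 Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Murty's procedure for listing the extreme points of a polytope given by linear constraints. His main theorem says that the procedure is correct and efficient for Class 2 polytopes, in which no hyperplane through an extreme point cuts all the facets at that point. We prove this for the procedure as he specifies it, with all its steps, by tilting one hyperplane. The proof shows that the list is complete before his final, nearest point step begins. We also show that a Class 2 polytope with $M$ facets has at most $2M$ extreme points, and that $2M$ linear programs find them all.

Murty further asserts that his checking step can be omitted. We show that his nearest point test on the polytope suffices by itself for Class 2 after a linear change of coordinates, but not in arbitrary Euclidean coordinates. We do not decide whether it suffices in the original coordinates when combined with the same test on the dual polytope.

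**Key words** Convex polytopes, enumeration of extreme points, Class 2 polytopes, mukkadvayams, nearest points, linear programs.

## 1 Introduction

We consider the problem of listing the extreme points (vertices) of a polytope

$$K=\{x\in R^n:\ a_ix\le b_i,\quad i=1,\dots,M\} \tag{1}$$

with integer data. We assume that $K$ has dimension $n$ and that the constraints define distinct facets $F_1,\dots,F_M$. Any linear system with a nonempty bounded solution set can be brought to this form in polynomial time [10].

We write LP for "linear program", $\langle X\rangle$ for the convex hull of $X$, and $\operatorname{cone}X$ for its set of nonnegative combinations. A hyperplane **cuts** a set if the set has points strictly on both sides of it.

**Definition 1.1 (Murty [7]):** $K$ is in **Class 1** if some hyperplane through some vertex cuts every facet containing that vertex. Otherwise $K$ is in **Class 2**.

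Throughout, $\Gamma$ is the convex hull of a nonempty list of vertices of $K$. For a face $E$ of $K$, the set $E\cap\Gamma$ is the convex hull of the listed vertices in $E$.

Section 3 recalls the procedure, and Section 4 contains the entire proof of the main theorem. Section 5 concerns the omission of the checking step and is not needed for that proof.

## 2 Historical Note

Vertices can be enumerated in time polynomial in the input and output for simple polytopes [1], network polyhedra [9] and 0/1 polytopes [3]. For unbounded polyhedra the problem is hard [6].

Murty and Chung [8] introduced segments as a tool for general polytopes. Murty [7] added a step on the dual polytope, a checking step and a nearest point step. He reports a 5-dimensional example of Tiwary in which a vertex is still missing after the checking step. His Theorem 10.1 states that for Class 2 the list is complete when the procedure stops. His argument, the only earlier one I know, is a case analysis of the point of $\Gamma$ nearest to a missing vertex.

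The test on pairs of facets used below is Murty's, and he noted its effect on intersections of two facets [7, Theorem 8.10]. What we add is that for Class 2 this test already settles the problem.

Hyperplanes cutting all the facets of a polytope were studied by Bezdek, Bisztriczky and Connelly [2]. Class 1 means that some vertex figure has such a hyperplane. Tilting a supporting hyperplane, generic objective functions, and the moment curve, stacking and gluing constructions of Section 5 are all standard devices [5, 11].

## 3 The Steps of the Procedure

Murty's procedure has three stages. It returns to the first whenever it finds a new vertex, and moves forward only when a stage finds none.

**Preliminary steps:** These enlarge the list until $\Gamma$ is a **mukkadvayam**. Translated from the dual polytope back to $K$, this means two things:

- Every edge of $\Gamma$ is an edge of $K$.
- $\dim(E\cap\Gamma)=\dim E$ for every face $E$ of $K$ of dimension at least $n-2$.

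**Checking step:** This includes the following comparison [7, (11) and (12)], which we call the **pair test**. For all $i,j$, solve

$$\max\{a_jx:\ x\in F_i\}\qquad\text{and}\qquad\max\{a_jx:\ x\in F_i\cap\Gamma\}. \tag{2}$$

$\Gamma$ passes if the two problems always have the same optimum value and optimum faces of the same dimension.

A failure always yields a new vertex. Indeed, the optimum face $E$ of the first problem then has $\dim(E\cap\Gamma)<\dim E$. If $E\cap\Gamma$ is empty, any vertex of $E$ is new. Otherwise take a linear function that is constant on $E\cap\Gamma$ but not on $E$. Minimizing or maximizing it over $E$ gives a new vertex.

**Final step:** This is reached only after the checking step has been passed. Its main part is the **nearest point test on $K$**. $\Gamma$ passes if, for every listed vertex $s$ and every facet $F$ not containing $s$, the point of $F$ nearest to $s$ lies in $\Gamma$. The step also solves some auxiliary LPs and repeats the work on the dual polytope of $\Gamma$. If no new vertex appears, the procedure stops.

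## 4 Results

**Theorem 4.1:** *Let $K$ be in Class 2, let $v$ be a vertex, and let $F$ be a facet containing $v$. Then some facet $G$ containing $v$ has $\dim(F\cap G)\le1$.*

**Proof:** Suppose not. Taking $G=F$ shows that $\dim F\ge2$. Put the origin at $v$ and fix an edge $e$ of $F$ at $v$. Choose linear functions $f,g$ such that

- $f=0$ on $F$, and $f>0$ on $K\setminus F$;
- $g$ is negative along $e$, and positive along every other edge of $F$ at $v$.

To get $g$, take a linear function that is zero on $e$ and positive on $F\setminus e$, and subtract a small multiple of one that is positive along $e$. Put

$$h=f-\varepsilon g,\qquad \varepsilon>0\text{ small}.$$

Let $G$ be any facet containing $v$. The face $F\cap G$ has dimension at least 2, so it has an edge at $v$ other than $e$. Along that edge $h<0$.

On the other hand, $h>0$ somewhere on $G$. If $G=F$, this holds along $e$. If $G\ne F$, it holds at a fixed point of $G\setminus F$ once $\varepsilon$ is small.

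So the hyperplane $h=0$ cuts every facet containing $v$, contrary to Class 2. □

**Theorem 4.2 (Murty's Theorem 10.1, for the procedure with all its steps):** *Let $K$ be in Class 2. If $\Gamma$ passes the pair test, then $\Gamma=K$. In particular, $\Gamma=K$ when the procedure reaches its final step, and hence when it stops.*

**Proof:** Let $v$ be a vertex of $K$. By Theorem 4.1 it lies in a face $E=F_i\cap F_j$ that is a point or an edge. The first problem in (2) has value $b_j$ and optimum face $E$. So the second also has value $b_j$, its optimum face is $E\cap\Gamma$, and $\dim(E\cap\Gamma)=\dim E$. For a point or an edge, this means that every vertex of $E$ is listed. Hence $v$ is listed. □

This proves correctness. For the running time we use a row vector $c$ of polynomial size such that

$$|cv-cw|\ge1\quad\text{for all distinct vertices }v,w. \tag{3}$$

Let $U$ be the largest absolute value of the data in (1), and put

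$$D=n!\,U^n,\qquad \rho=2D^3+1,\qquad c=D^2(1,\rho,\dots,\rho^{n-1}).$$

By Cramer's rule, every nonzero coordinate of $v-w$ has absolute value between $D^{-2}$ and $2D$. If the last one is in position $j+1$, then $|cv-cw|\ge\rho^j-2D^3(\rho^j-1)/(\rho-1)=1$. So (3) holds.

**Theorem 4.3:** *Let $K$ be in Class 2. Every vertex is the unique minimizer or the unique maximizer of $cx$ over some facet. Hence $K$ has at most $2M$ vertices, and $2M$ LPs list them in time polynomial in the size of (1).*

**Proof:** Let $v$ be a vertex. The hyperplane $cx=cv$ fails to cut some facet containing $v$. So $v$ minimizes or maximizes $cx$ over that facet, and it does so uniquely by (3). LPs are solvable in polynomial time [10]. □

Murty's procedure therefore makes at most $2M$ passes on a Class 2 polytope. Each pass solves polynomially many LPs and convex quadratic programs of polynomial size, so the procedure runs in polynomial time. This completes the proof of the main theorem.

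### A Numerical Example

Let $K=[0,1]^4$ and $v=0$. Take $F=\{x\in K:x_1=0\}$, and let $e$ be the edge on the $x_2$-axis. Every facet at $v$ meets $F$ in dimension at least 2. The proof of Theorem 4.1 gives

$$h=x_1+\varepsilon(x_2-x_3-x_4).$$

Setting any one variable to zero leaves coefficients of both signs. So $h=0$ cuts all four facets at $v$, and the 4-cube is in Class 1.

## 5 The Nearest Point Test Used Alone

### Note on This Section

Murty also asserts that the checking step may be omitted, and that the part of the final step performed on $K$ is sufficient [7, Sections 8 and 9]. His argument aims to show that, for Class 2, a mukkadvayam $\Gamma\ne K$ always fails the nearest point test on $K$.

We show that this is true in suitable coordinates and false in general. His argument uses no special property of the coordinates, so it cannot be valid as written.

**Theorem 5.1:** *Let $K$ be in Class 2, and measure Euclidean distance after replacing the coordinate $x_n$ by $\lambda cx$, where $\lambda=3nD$. If $\Gamma$ passes the nearest point test on $K$, then $\Gamma=K$.*

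**Proof:** Suppose the vertex $v$ is not listed. By Theorem 4.3, after changing the sign of $c$ if necessary, $v$ minimizes $cx$ over a facet $F$. Let $s$ be the listed vertex with the least value of $cx$.

If $cs<cv$, then $s\notin F$, and we put $x=v$. If $cv<cs$, replace $F$ by any facet containing $v$ but not $s$. Since the test is passed, this facet contains a listed vertex. It therefore contains a point $x$ with $cx=cs$.

In both cases $\delta=cx-cs\ge0$. By (3), $cy-cs\ge\delta+1$ for all $y\in F\cap\Gamma$. Since $\lambda$ exceeds the original diameter of $K$,

$$\|x-s\|<\lambda\delta+\lambda\le\|y-s\|\quad\text{for all }y\in F\cap\Gamma.$$

So the test fails, a contradiction. □

**Theorem 5.2:** *In some Euclidean space there are a Class 2 polytope $K$ and a mukkadvayam $\Gamma\ne K$ that passes the nearest point test on $K$.*

**Proof:** The only missing vertex will be the origin. We build its vertex figure $Q$ in Steps 1 and 2, the polytopes in Steps 3 to 5, and the metric in Step 6.

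To **stack** on a facet is to add a point that violates its inequality and strictly satisfies all the other facet inequalities. Such points exist arbitrarily near any point of the facet. Stacking replaces the facet by pyramids over its own facets, and keeps all other proper faces [5, Section 5.2].

**Step 1: A neighborly polytope.** We use the following configuration of Cameron, Goethals and Seidel [4]. For every prime power $q$ there are $N=(q+1)(q^3+1)$ unit vectors $u_i\in R^r$, where $r=q(q^2-q+1)$. Each has inner product $-1/q$ with $q^3+q$ of the others and $1/q^2$ with the rest. Their Gram matrix has largest eigenvalue $(q+1)^2/q$.

Take $q$ large and put $k=6q^3$. Let $B$ be a set of at least $k-1$ of these vectors, and let $u_i\notin B$. More than $4q^3$ members of $B$ have inner product $q^{-2}$ with $u_i$. By the eigenvalue bound, their average $\bar u$ has $|\bar u|^2<2q/(4q^3)$. So the squared distance from $u_i$ to the ray through $\bar u$ is

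$$1-q^{-4}/|\bar u|^2<1-2q^{-2}.$$

Every $x\in\langle B\cup\{0\}\rangle$ has $|u_i-x|^2\ge1-2u_i\cdot x\ge1-2q^{-2}$. Therefore

$$\operatorname{dist}(u_i,\operatorname{cone}B)<\operatorname{dist}(u_i,\langle B\cup\{0\}\rangle). \tag{4}$$

Put $d=r+6k\le7k$, and let $T$ consist of the points $(u_i,i,i^2,\dots,i^{6k})\in R^d$. Write $u(x)$ for the first $r$ coordinates of $x$. Any $3k$ points of $T$ span a simplex face of $\langle T\rangle$, exposed by the square of a polynomial with the corresponding roots.

This property and (4) survive small perturbations. So we may assume that $T$ and $u(T)$ are in general position, with $|u(t)|\le1$ for $t\in T$. Then $Q_0=\langle T\rangle$ is simplicial.

For large $q$, the number of facets containing a given $k$-set $A\subset T$ is at least

$$\binom{N-k}{2k}\Big/\binom{d-k}{2k}\ \ge\ \Big(\frac N{7k}\Big)^{2k}\ \ge\ \Big(\frac{3N}k\Big)^k\ \ge\ \binom Nk .$$

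We can therefore assign distinct facets $\Phi_A\supset A$ to all the $k$-sets $A$.

**Step 2: Thin facets.** For each $A$, consider the interiors of the sets $\langle u(A\setminus\{a\})\rangle$, $a\in A$. Any $r+1$ of them meet, since $k\ge2r+2$. By Helly's theorem they all meet. Choose an open ball in their intersection, with disjoint balls for different $A$. Then choose $p_1,\dots,p_{d-k}\in\langle A\rangle$ whose images under $u$ lie in this ball and are the distinct vertices of a polygon.

Starting with $\Phi_A$ as the current facet, do the following for $j=1,\dots,d-k$. Stack a point $z_j$ near $p_j$ on the current facet. Then pass to the new facet in which $z_j$ replaces a remaining vertex of $\Phi_A$ outside $A$. The last facet is $\Psi_A=\langle A\cup\{z_1,\dots,z_{d-k}\}\rangle$.

Doing this for all $A$ gives a simplicial polytope $Q$. Call its vertices outside $T$ **new**. If each $z_j$ is close enough to $p_j$, the following hold.

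**(a)** Each facet $\Phi$ has at least $k-1$ vertices in $T$. For each new vertex $z$ of $\Phi$, the point $u(z)$ is interior to $\langle u(T\cap\Phi)\rangle$.

**(b)** If a new vertex $z$ is not in the facet $\Phi$, then $u(z)$ is outside the convex hull of the images of the new vertices of $\Phi$.

**(c)** Every nonzero affine function has a constant strict sign on some facet.

Properties (a) and (b) hold because the new vertices of a facet all come from one $A$, and that facet omits at most one point of $A$. For (c), a nonzero affine function vanishes at no more than $d$ points of $T$. Since $N\ge d+2k$, it has a constant strict sign on some $A$. By compactness of the unit sphere of affine functions, (c) follows once every $\Psi_A$ is close enough to $\langle A\rangle$.

**Step 3: The cone.** Work in $R^n$ with $n=d+1$, and call the first coordinate the **height**. Give each vertex of $Q$ a **generator**: $(1,t)$ for $t\in T$, and $(2,2z)$ for new $z$. Let $C$ be the cone they generate. We can arrange one more property.

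**(d)** If a linear function is positive on all generators and attains its minimum over them at exactly two, then the corresponding vertices are adjacent in $Q$.

This holds for $Q_0$, where all heights are equal. We check that a stacking can be made to preserve it.

Let $P$ be the sum of the convex hull and the cone of the current generators. Suppose $z$ is to be stacked on $\Phi$ near a relative interior point $x$. Since $\Phi$ meets $T$, the point $(2,2x)$ is a positive combination of the generators of $\Phi$ with coefficient sum greater than 1. It is thus in the relative interior of the facet of $P$ over $\Phi$.

Choose $z$ so close to $x$ that $(2,2z)$ strictly satisfies all the other facet inequalities of $P$. A nonzero linear function minimized over $P$ at a generator not belonging to $\Phi$ is then strictly larger at $(2,2z)$. So in (d), $z$ can be paired only with a vertex of $\Phi$, to which it is adjacent. Pairs not involving $z$ are covered by induction.

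**Step 4: The polytope $K$.** Call a point **high** if its height exceeds 3. For each triangular face of $Q$, choose a high point in the relative interior of the corresponding face of $C$. Let $K_1$ be the convex hull of these points, the generators and $0$. Its 2-faces at $0$ are triangles, and its 3-faces at $0$ are bipyramids.

We now treat each vertex $w\ne0$ of $K_1$ in turn. Either $w$ is high, or an edge of a bipyramid joins it to a high point. So some facet of the current polytope contains $w$ and a high point, but not $0$. Stack high points $n-1$ times, first on this facet and then each time on a newly created facet through $w$. This produces a simplex facet $\Sigma=\langle\sigma_1,\dots,\sigma_n\rangle$ whose vertices are $w$ and the stacked points.

Take a high point $p$ that could be stacked on $\Sigma$. Instead of $p$, add the high points $\sigma_i'=p+\delta(p-\sigma_i)$, with $\delta>0$ small. The $\sigma_i$ and $\sigma_i'$ span a combinatorial cross-polytope $X$. In coordinates with origin $p$ and unit vectors $\sigma_i$, its facet inequalities are

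$$\sum_{i\in I}x_i-\delta^{-1}\sum_{i\notin I}x_i\le1,\qquad I\subset\{1,\dots,n\}.$$

The existing vertices outside $\Sigma$ have all these coordinates positive, because stacking $p$ would create simplex facets in the hyperplanes $x_i=0$. So for small $\delta$, the facet $\Sigma$ is replaced by the other facets of $X$, and all other proper faces persist. These new facets contain no vertex of $K_1$ except $w$, so later rounds keep them.

Let $K$ be the final polytope. Its cone at $0$ is still $C$, so (c) gives the Class 2 condition at $0$.

Every other vertex of $K$ is a vertex of some $X$. Let an affine function $f$ vanish there, with $f(p)\ge0$ after a change of sign. Each of the other $n-1$ diagonals $[\sigma_i,\sigma_i']$ has an end where $f\ge0$. If some diagonal has two such ends, then $f\ge0$ on two facets of $X$ at the vertex. Otherwise $f\ge0$ on one such facet and $f\le0$ on another. Either way two facets are uncut, and one of them is not $\Sigma$. Hence $K$ is in Class 2.

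**Step 5: The mukkadvayam.** Let $\Gamma$ be the convex hull of all vertices of $K$ except $0$. These vertices are generators or high points.

Faces of $K$ missing $0$ lie in $\Gamma$. A proper face through $0$ of dimension at least 3 contains its generators and a high point outside their affine hull, so it meets $\Gamma$ in full dimension. Thus $\Gamma$ has dimension $n$ and satisfies the condition on faces.

Let an edge $E$ of $\Gamma$ be the set where a linear function takes its minimum $\mu$ over $\Gamma$.

- If $\mu<0$, the function also exposes $E$ in $K$.
- If $\mu=0$, it exposes a face of $K$ through $0$ that meets $\Gamma$ in $E$. That face must be a triangle with $E$ as an edge.
- If $\mu>0$, no high vertex lies in $E$, since a high vertex is a combination of generators with nonnegative coefficients summing to more than 1. By (d), $E$ is again an edge of a triangular face through $0$.

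So $\Gamma$ is a mukkadvayam.

**Step 6: The metric.** Multiply the height by 8 and the last $6k$ coordinates by a small $\eta>0$, and use the resulting Euclidean distance. We keep the old coordinates in the notation.

Let $s$ be a vertex of $\Gamma$, and let $F$ be a facet of $K$ not containing $s$. We may assume $0\in F$, since otherwise $F\subset\Gamma$. Let $\Phi$ be the corresponding facet of $Q$. Let $C_F$ be the cone of its generators, and let $\Delta$ be the convex hull of these generators and $0$.

Every point of $F\setminus\Gamma$ has coefficient sum less than 1 in these generators. It therefore lies in $\Delta$, and $F$ coincides with $C_F$ near it. If such a point were nearest to $s$ in $F$, it would also be nearest in $C_F$. So it suffices to prove

$$\operatorname{dist}(s,C_F)<\operatorname{dist}(s,\Delta). \tag{5}$$

There are finitely many pairs $s,F$, and if (5) holds at $\eta=0$ it holds for small $\eta$. We may therefore delete the last $6k$ coordinates, keeping the same names for the projected sets.

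Let $y=(h,x)$ be the point of $C_F$ nearest to $s$, and suppose $y\in\Delta$. Let $h_s$ be the height of $s$. Since $|u|\le1$ on $Q$, any point of $C_F$ at height $h_s$ is within $2h_s$ of $s$. Hence $8|h-h_s|\le2h_s$, which gives

$$h_s\le\tfrac43h. \tag{6}$$

As $h\le2$, the vertex $s$ is not high, so it is a generator.

We have $y\ne s$, by (a) and (4) if $h_s=1$, and by (b) if $h_s=2$. So $y$ is on the boundary of $C_F$. By (a), the generators of $\Phi$ of height 2 are interior to $C_F$, so they do not occur in $y$. Thus $h\le1$ and $x\in\langle B\cup\{0\}\rangle$, where $B=u(T\cap\Phi)$. By (6), $s=(1,u(t))$ for some $t\in T\setminus\Phi$.

By (4), there is a point $(h^*,x^*)\in C_F$ with $x^*$ closer to $u(t)$ than any point of $\langle B\cup\{0\}\rangle$. Necessarily $h^*>1$. Move from $y$ toward this point. The initial derivative of $|x-u(t)|^2$ is negative, and that of $64(h-1)^2$ is nonpositive. This contradicts the choice of $y$ and proves (5). □

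**Cautionary note:** Theorem 5.2 concerns only the nearest point test on $K$, and its coordinates need not be the nonbasic variables of a system in standard form. The variant of Murty's procedure that omits the checking step, but keeps his coordinates and the entire final step, is neither proved nor refuted here. The procedure with all its steps is correct for every Class 2 polytope, in any coordinates, by Theorem 4.2.
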